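# Comparing Linear With Nonlinear Estimators Under Second-Order Noise Information: Admissibility and Domination on Phase-Invariant Sets at Low SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimation of a deterministic vector in a complex linear regression model in which only the mean and covariance of the noise are known. Each estimator is judged by its largest mean-squared error (MSE) over the noise distributions with these moments. Eldar showed that one convex program tests a linear estimator for admissibility and produces an admissible estimator dominating it, both within the linear class. We prove that at low signal-to-noise ratio (SNR) this program solves both problems among all measurable estimators. The parameter set may be any bounded set invariant under multiplication by a phase. Invariance can be dropped if the competitors are phase equivariant. It suffices that the total SNR be at most 3/8, whatever the dimension and the model matrix. The conclusion also holds at every SNR below 4/π if the largest gain of the linear solution is under a bound depending only on the SNR. The constant 4/π is sharp: above it, there are problems on the ℓ₁ ball in which an admissible linear estimator with arbitrarily small gain is strictly dominated by a nonlinear one.**

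***Index Terms*—Admissible estimators, dominating estimators, least favorable noise, minimax MSE estimation, nonlinear estimation, regression.**

## I. INTRODUCTION

In the regression model $y=Hx+w$, the MSE of a linear estimator depends on the noise only through its mean and covariance. Linear methods are therefore a natural choice when nothing else about the noise is known. Their MSE still depends on the unknown vector $x$, so they are compared through domination and admissibility on a set $\mathcal U$ known to contain $x$.

Admissibility within the linear class is well understood [1]–[3]. Eldar [4, Theorem 1] gave a constructive treatment for arbitrary $\mathcal U$: minimize over linear estimators the largest difference between their MSE and that of a reference linear estimator. The minimizer is unique and admissible. It equals the reference if the reference is admissible, and strictly dominates it otherwise. In all these statements the competitors are linear. They leave open whether a nonlinear method could guarantee a lower MSE from the same information.

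Comparisons with nonlinear estimators have mostly assumed Gaussian noise. Linear estimators are then minimax within a factor of 1.25 on compact, solid, orthosymmetric, quadratically convex sets in the sequence model [5], and within a logarithmic factor on ellitopes [6]. Exact optimality fails in that setting: on a bounded set, every nonzero linear estimator is improved by projecting it onto the closed convex hull of $\mathcal U$. Exact results become possible when the noise distribution is unspecified. Hodges and Lehmann [7] proved linear estimators minimax in several nonparametric problems, and Radner [8] did so for least-squares in unconstrained regression. Akyol, Viswanatha, and Rose [9] characterized the independent source and noise pairs whose conditional mean is linear. They showed that a matching partner need not exist, and that in Gaussian noise linearity holds asymptotically as the SNR tends to zero.

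In this paper, we remove the linearity restriction from Eldar's theorem below an explicit SNR, for the MSE guaranteed over all noise distributions with the given moments. The result is exact and dimension free. It applies to every bounded phase-invariant set, with no convexity or smoothness assumption. The reference estimator may also be nonlinear, provided that it is phase equivariant, and $H$ may have any rank. Unlike Eldar's theorem, ours restricts the SNR, and we show that such a restriction is unavoidable.

The proof follows the classical route of a least favorable prior [7] and uses Blyth's argument for admissibility [10]. The new ingredient is a family of noise distributions, one for each parameter value, under which the conditional mean is exactly linear for an arbitrary phase-invariant prior of sufficiently low SNR.

Section II formulates the problem. Section III states the main theorem and reduces it to the construction of the noise, which is carried out in Section IV. Section V proves sharpness, and Section VI gives examples.

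## II. PROBLEM FORMULATION AND MAIN RESULTS

We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the semidefinite order. The model is

$$y=Hx+w,\qquad x\in\mathcal U,$$

where $H$ is a known $n\times m$ complex matrix and $\mathcal U\subset\mathbb C^m$ is nonempty and bounded. The law of $w$ belongs to the class $\mathcal W$ of all laws with $Ew=0$ and $Eww^*=C$, where $C\succ0$ is known. The *SNR* of the problem is

$$\rho=\sup_{x\in\mathcal U}x^*H^*C^{-1}Hx .$$

This is a total SNR, summed over the observations.

An estimator is a Borel map $\phi:\mathbb C^n\to\mathbb C^m$. Its *guaranteed MSE* at $x$ is

$$R(\phi,x)=\sup_{w\in\mathcal W}E\|\phi(Hx+w)-x\|^2 . \tag{1}$$

The supremum is taken separately at each $x$. For a linear estimator $Gy$, (1) is the usual MSE

$$\epsilon(G,x)=\|(I-GH)x\|^2+\operatorname{Tr}(GCG^*).$$

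We say that $\phi_1$ *dominates* $\phi_2$ if $R(\phi_1,x)\le R(\phi_2,x)$ on $\mathcal U$, with strict inequality somewhere. Domination is *strict* if the inequality is strict throughout $\mathcal U$. An estimator is *admissible* in a class if no member of the class dominates it. For linear estimators these are the definitions of [4].

The set $\mathcal U$ is *phase invariant* if $\omega\,\mathcal U=\mathcal U$ for every complex $\omega$ with $|\omega|=1$. Norm balls, centered ellipsoids, and norm-bounded sets of sparse vectors are examples. An estimator is *phase equivariant* if $\phi(\omega y)=\omega\phi(y)$ for all such $\omega$. Linear, positive-part James–Stein, and modulus-thresholding estimators have this property. Since $\mathcal W$ is invariant under $w\mapsto\omega w$, an equivariant estimator satisfies $R(\phi,\omega x)=R(\phi,x)$.

Throughout, $\mathcal D$ denotes either of the following classes:

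- all estimators, if $\mathcal U$ is phase invariant;
- all phase-equivariant estimators, for arbitrary bounded $\mathcal U$.

Some symmetry is needed, since a constant estimator has zero MSE when $\mathcal U$ is a single point.

We address three questions.

1. When is an estimator that is admissible among linear estimators also admissible in $\mathcal D$?
2. When does Eldar's program give the largest uniform improvement available in $\mathcal D$?
3. At what SNR can these properties fail?

Theorem 1 gives sufficient conditions for the first two, and Theorem 2 shows that its constant $4/\pi$ cannot be increased. We will use the following fact.

*Lemma 1:* If $R(\phi,\cdot)$ is finite at one point, then it is finite and continuous on $\mathbb C^m$.

*Proof:* See Appendix A. ∎

## III. OPTIMALITY OF THE LINEAR SOLUTION ON ARBITRARY BOUNDED SETS

Let $\phi_0$ be a phase-equivariant reference estimator with finite guaranteed MSE $r_0(x)=R(\phi_0,x)$. Define

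$$\mathcal M(G)=\sup_{x\in\mathcal U}\{\epsilon(G,x)-r_0(x)\},\qquad \hat G=\arg\min_G\mathcal M(G),\qquad V=\mathcal M(\hat G). \tag{2}$$

The function $\mathcal M$ is the sum of $\operatorname{Tr}(GCG^*)$ and a finite convex function, so $\hat G$ exists and is unique. For linear $\phi_0$, (2) is the program of [4]. We will see that the eigenvalues of $\hat GH$ lie in $[0,1)$. We call them the *gains* of $\hat G$.

*Theorem 1:* There is a function $\eta:[0,4/\pi)\to(0,\infty)$, independent of the dimensions and of all model parameters, with the following property. In the setting above, suppose that at least one of these conditions holds:

- **A)** $\rho+\operatorname{Tr}(\hat GH)<3/4$. This is automatic when $\rho\le3/8$.
- **B)** $\rho<4/\pi$ and $\lambda_{\max}(\hat GH)<\eta(\rho)$.

Then the linear estimator $\hat x=\hat Gy$ satisfies the following:

1. $\displaystyle\min_{\phi\in\mathcal D}\,\sup_{x\in\mathcal U}\{R(\phi,x)-r_0(x)\}=V\le0$, and $\hat x$ attains the minimum.
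2. $\hat x$ is admissible in $\mathcal D$.
3. $\phi_0$ is admissible in $\mathcal D$ if and only if $r_0=\epsilon(\hat G,\cdot)$ on $\mathcal U$. Otherwise $\hat x$ dominates $\phi_0$.
4. If $\phi_0(y)=G_0y$, then $\phi_0$ is admissible in $\mathcal D$ if and only if $\hat G=G_0$, or equivalently $V=0$. Otherwise $\hat x$ strictly dominates $\phi_0$, with uniform margin $-V$.

In particular, when $\rho\le3/8$, every phase-equivariant estimator is matched or improved at every point of $\mathcal U$ by a single linear estimator.

By Lemma 1, we may replace $\mathcal U$ by its closure without changing (2) or the domination relations. When $\mathcal D$ is the equivariant class, we may also replace $\mathcal U$ by $\{\omega x:|\omega|=1,\ x\in\mathcal U\}$. Neither step changes $\rho$. For the proof we therefore assume that $\mathcal U$ is compact and phase invariant, and we allow all estimators.

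### A. Reduction to a Finite Prior

A *prior* $p$ is a finite list of points $x_j\in\mathcal U$ with weights $p_j>0$ summing to one. We associate with it

$$\Pi=\sum_jp_jx_jx_j^*,\qquad K=C+H\Pi H^*,\qquad G_p=\Pi H^*K^{-1},$$

$$a_j=K^{-1/2}Hx_j,\qquad A=\sum_jp_ja_ja_j^*=I-K^{-1/2}CK^{-1/2}.$$

Completing the square gives, for every $G$,

$$\sum_jp_j\epsilon(G,x_j)=\sum_jp_j\epsilon(G_p,x_j)+\operatorname{Tr}\big((G-G_p)K(G-G_p)^*\big). \tag{3}$$

Since $K\succeq C$, we have $\|a_j\|^2\le\rho$. The matrices $G_pH$ and $A$ have the same nonzero eigenvalues. These are $\lambda/(1+\lambda)$, where $\lambda$ runs over the nonzero eigenvalues of $C^{-1}H\Pi H^*$, whose trace is at most $\rho$. Thus $\rho\le3/8$ implies $\operatorname{Tr}(G_pH)<3/8$.

*Lemma 2:* There is a prior $p$ such that $G_p=\hat G$ and $\epsilon(\hat G,x_j)-r_0(x_j)=V$ for all $j$.

*Proof:* The function $\mathcal M$ is the maximum of a continuous family of differentiable convex functions indexed by a compact set. Its subdifferential at $\hat G$ is therefore the convex hull of the gradients at the maximizing points [11, Theorem D.4.4.2]. This hull contains zero, so some prior on the maximizing points makes $\hat G$ a stationary point of (3). Hence $\hat G=G_p$. ∎

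Lemma 2 also proves that the gains lie in $[0,1)$, and that $\rho\le3/8$ implies condition A.

### B. Noise With a Linear Conditional Mean

Fix weights $p_j$ and vectors $a_j\in\mathbb C^n$, and let $A=\sum_jp_ja_ja_j^*$. A *system* is a family of finite nonnegative Borel measures $\mu_j$ on $\mathbb C^n$, with finite second moments, such that

$$\mu_j(dz)\ \ge\ |a_j^*z|\,\nu(dz)\quad\text{for all }j,\qquad\text{where }\ \nu=\sum_jp_j\mu_j . \tag{4}$$

A sum of systems is a system. So is any family of point masses at the origin. A system is *matched* if

$$\mu_j(\mathbb C^n)=1,\qquad\int zz^*\,d\mu_j=I+a_ja_j^*-A\quad\text{for all }j. \tag{5}$$

For an estimator with finite guaranteed MSE, let $\bar R(\phi,x)$ be the average of $R(\phi,\omega x)$ over the unit circle.

*Lemma 3:* If a prior $p$ has a matched system, then every estimator $\phi$ with finite guaranteed MSE satisfies

$$\sum_jp_j\bar R(\phi,x_j)\ \ge\ \sum_jp_j\epsilon(G_p,x_j). \tag{6}$$

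*Proof:* Let $l_j=d\mu_j/d\nu$ and $c_j(z)=z^*a_j/l_j(z)$, with $c_j=0$ where $l_j=0$. By (4), we may take $|c_j|\le1$ and $l_jc_j=z^*a_j$.

Draw an index $J$ with probabilities $p_j$, and then draw $z$ from $\mu_J$. Next draw a unimodular $\zeta$ with conditional mean $c=c_J(z)$. For this, take $\zeta=\pm c/|c|$ with probabilities $(1\pm|c|)/2$, or a fair sign if $c=0$. Finally, let $\omega$ be uniform on the unit circle and independent of $(J,z,\zeta)$. Set

$$X=\omega x_J,\qquad Y=\omega\zeta K^{1/2}z .$$

Averaging (5) gives $\int zz^*d\nu=I$. Consequently,

$$E[Y\mid J,\omega]=\omega K^{1/2}\int zz^*a_J\,d\nu=HX,$$

$$E[YY^*\mid J,\omega]=K^{1/2}(I-A+a_Ja_J^*)K^{1/2}=C+HXX^*H^*.$$

The conditional law of $Y-HX$ given $(J,\omega)$ therefore belongs to $\mathcal W$. It follows that

$$E\|\phi(Y)-X\|^2\le\sum_jp_j\bar R(\phi,x_j),\qquad E\|G_pY-X\|^2=\sum_jp_j\epsilon(G_p,x_j). \tag{7}$$

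Now $\omega'=\omega\zeta$ is also uniform and independent of $(J,z,\zeta)$. We have $X=\omega'\bar\zeta x_J$ and $Y=\omega'K^{1/2}z$, and the conditional probability of $J=j$ given $z$ is $p_jl_j(z)$. Thus

$$E[X\mid z,\omega']=\omega'\sum_jp_jl_j(z)\overline{c_j(z)}\,x_j=\omega'\sum_jp_jx_ja_j^*z=G_pY .$$

Hence $E[X\mid Y]=G_pY$. The conditional mean minimizes the MSE, so (6) follows from (7). ∎

Randomizing a sign to obtain a prescribed mean is a familiar device, used for example in private estimation [12]. Here (4) lets the same sign produce the required regression in both directions.

### C. Proof of Theorem 1

Section IV establishes that a matched system exists in each of the following cases:

$$\max_j\|a_j\|^2+\operatorname{Tr}A\le\tfrac34\qquad\text{(Proposition 1)},$$

$$\max_j\|a_j\|^2\le\rho<\tfrac4\pi\ \text{ and }\ \|A\|<\eta(\rho)\qquad\text{(Proposition 2)}.$$

Let $p$ be the prior of Lemma 2. Under A or B, one of these cases applies to $p$. Because the inequalities in A and B are strict, it also applies to every prior on $\mathcal U$ whose matrix $\Pi$ is close enough to that of $p$. Estimators with infinite guaranteed MSE can be disregarded.

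1) Since $r_0$ is phase invariant, Lemmas 2 and 3 give, for every $\phi$,

$$\sup_{x\in\mathcal U}\{R(\phi,x)-r_0(x)\}\ge\sum_jp_j\{\bar R(\phi,x_j)-r_0(x_j)\}\ge V .$$

Equality holds for $\hat x$. Taking $\phi=\phi_0$ shows that $V\le0$.

2) Suppose that $\phi$ dominates $\hat x$, with strict inequality at $x_0$. By Lemma 1,

$$\Delta=\epsilon(\hat G,x_0)-\bar R(\phi,x_0)>0 .$$

Let $p_s$ be the prior that gives weight $s$ to $x_0$ and weights $(1-s)p_j$ to the $x_j$. Domination implies

$$\int\bar R(\phi,x)\,dp_s\le\int\epsilon(\hat G,x)\,dp_s-s\Delta .$$

On the other hand, $G_{p_s}=\hat G+O(s)$. For small $s>0$, (6) and (3) give

$$\int\bar R(\phi,x)\,dp_s\ge\int\epsilon(G_{p_s},x)\,dp_s=\int\epsilon(\hat G,x)\,dp_s-O(s^2).$$

These inequalities are incompatible as $s\downarrow0$.

3) Since $V\le0$, we have $\epsilon(\hat G,\cdot)\le r_0$ on $\mathcal U$. If the two functions coincide, then $\phi_0$ is admissible by statement 2. Otherwise $\hat x$ dominates it.

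4) Here $\mathcal M(G_0)=0$, so uniqueness in (2) shows that $V=0$ if and only if $\hat G=G_0$. In that case statement 2 applies. If $V<0$, then $\epsilon(\hat G,x)\le\epsilon(G_0,x)+V$ throughout $\mathcal U$. ∎

## IV. CONSTRUCTION OF MATCHED SYSTEMS

Both constructions use expansions of a joint density about a product measure, in the spirit of Lancaster [13]. The moment identities (5) are easy to arrange. The difficulty is to satisfy (4) at the same time, with constants independent of the dimension.

### A. A Finitely Supported System

*Proposition 1:* If $\max_j\|a_j\|^2+\operatorname{Tr}A\le3/4$, then there is a matched system.

*Proof:* Work in an orthonormal eigenbasis of $A$. Let the coordinates of $z$ be independent. Each is zero with probability $1/2$ and otherwise uniform on $\{\pm\sqrt2,\pm\mathrm i\sqrt2\}$. Denote the law of $z$ by $\nu$. Then $Ezz^*=I$ and

$$E[\bar z_iz_hz_k\bar z_l]=\delta_{ih}\delta_{kl}+\delta_{ik}\delta_{hl}.$$

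Hence, for every Hermitian $M$,

$$E[z^*Mz-\operatorname{Tr}M]=0,\qquad E[(z^*Mz-\operatorname{Tr}M)zz^*]=M. \tag{8}$$

Put $M_j=a_ja_j^*-A$ and $l_j(z)=1+z^*M_jz-\operatorname{Tr}M_j$. Since $z^*Az\le2\operatorname{Tr}A$ on the support of $\nu$,

$$l_j(z)\ge1+|a_j^*z|^2-\|a_j\|^2-\operatorname{Tr}A\ge\tfrac14+|a_j^*z|^2\ge|a_j^*z| .$$

Also $\sum_jp_jl_j=1$. The measures $\mu_j=l_j\nu$ therefore satisfy (4), and (8) gives (5). ∎

The noise laws that Lemma 3 produces from this system have finite support. Thus, under condition A, the lower bound in statement 1 does not rely on heavy tails.

### B. Systems Up to SNR 4/π

To reach $4/\pi$ we start from a Gaussian measure and discard a set of small probability on which (4) may fail. The following lemma restores the lost moments exactly.

*Lemma 4:* Suppose that $\|a_j\|^2\le2$ and $\frac\sigma2I\preceq S_j\preceq3\sigma I$ for all $j$, where $\sigma>0$. Then there is a system with $\int zz^*d\mu_j=S_j$ and $\mu_j(\mathbb C^n)\le2^{16}\sigma$ for all $j$.

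*Proof:* See Appendix B. ∎

*Proposition 2:* For each $\rho<4/\pi$ there is $\eta(\rho)>0$ such that a matched system exists whenever $\max_j\|a_j\|^2\le\rho$ and $\|A\|<\eta(\rho)$.

*Proof:* We may assume $\rho\ge1$, taking $\eta(\rho)=\eta(1)$ for smaller $\rho$. Let $g$ be a standard circular Gaussian vector in $\mathbb C^n$, and let $\xi$ be a scalar one. Then $|\xi|^2$ is exponential with mean one, and

$$\gamma:=E|\xi|=\sqrt\pi/2,\qquad E|\xi|^3=3\gamma/2 .$$

Since $\gamma^2\rho<1$, we can fix $\lambda>1$ such that $\kappa=\lambda\gamma$ satisfies $\kappa\sqrt\rho<1$. Set $\delta=(1-\kappa\sqrt\rho)/2$, and note that $\kappa<1$ and $\delta<3/8$. All constants below depend only on $\rho$.

*1) A majorant with the required moments.* Choose $t_0>1$ with $\rho/(t_0^2-1)\le\delta$. For $u\ge0$, define

$$\chi_-(u)=2-4e^{-u^2},\qquad\chi_+(u)=\frac{(u-t_0)_+-E(|\xi|-t_0)_+}{E[(|\xi|^2-1)(|\xi|-t_0)_+]} .$$

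Both functions are Lipschitz and satisfy $E\chi(|\xi|)=0$ and $E|\xi|^2\chi(|\xi|)=1$. Moreover, $|\chi_-|\le2$ and $\chi_+\ge-1/(t_0^2-1)$.

For a vector $a$ of norm $r\in(0,\sqrt\rho]$, let

$$f_a(g)=\lambda|a^*g|+1-\kappa r+r(r-\kappa/2)\,\chi(|a^*g|/r),$$

where $\chi=\chi_+$ if $r\ge\kappa/2$ and $\chi=\chi_-$ otherwise. Set $f_0=1$.

We have $Ef_a=1$. The variable $f_a$ depends only on the modulus of $\xi=a^*g/r$, and

$$Ef_a|\xi|^2=\tfrac32\kappa r+1-\kappa r+r(r-\kappa/2)=1+r^2 .$$

Therefore

$$Ef_a=1,\qquad E[f_a\,gg^*]=I+aa^*. \tag{9}$$

If $r\ge\kappa/2$, then $f_a-\lambda|a^*g|\ge1-\kappa\sqrt\rho-\rho/(t_0^2-1)\ge\delta$. If $r<\kappa/2$, this difference is at least $1-\kappa^2/2-\kappa^2/8\ge3/8$. Thus, for a constant $L$,

$$f_a(g)\ge\lambda|a^*g|+\delta,\qquad|f_a(g)-f_a(g')|\le L\,|a^*(g-g')|. \tag{10}$$

*2) The exceptional set.* Put

$$b=\|A\|,\qquad\bar f=\sum_jp_jf_{a_j},\qquad l_j=f_{a_j}+1-\bar f .$$

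By (9),

$$\sum_jp_jl_j=1,\qquad El_j=1,\qquad E[l_j\,gg^*]=W_j:=I+a_ja_j^*-A .$$

By (10) and the Cauchy–Schwarz inequality, $\bar f$ is Lipschitz with constant $L\sqrt b$. The Gaussian Poincaré inequality bounds the variance of a Lipschitz function of $g$ by the square of its Lipschitz constant [14, Theorem 3.20]. Hence $\operatorname{Var}\bar f\le L^2b$ and $(El_j^2)^{1/2}\le1+2L\sqrt\rho$.

Let $\Omega=\{\bar f>1+\delta\}$. Outside $\Omega$ we have $l_j\ge\lambda|a_j^*g|$, and Chebyshev's inequality gives $P(\Omega)\le L^2b/\delta^2$. For each unit vector $v$, Hölder's inequality with exponents $2,4,4$ yields

$$E\big[|l_j|\,1_\Omega\,(1+|v^*g|^2)\big]\le L_1b^{1/4}=:e \tag{11}$$

for a constant $L_1$.

*3) Restoring the moments.* Fix $\sigma\in(0,1)$ so small that

$$(1+\sigma)/\lambda^2+2^{16}\sigma\le1. \tag{12}$$

Choose $\eta(\rho)\le1/4$ so that $b<\eta(\rho)$ implies $e\le\sigma/4$. For Borel sets $S$, define

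$$\mu_j'(S)=\frac{1-\sigma}{\lambda^2}\,E\big[l_j(g)\,1_{\Omega^c}(g)\,1_S(\lambda g)\big].$$

At $z=\lambda g$, the density of $\mu'_j$ with respect to $\sum_kp_k\mu_k'$ is $l_j(g)\ge|a_j^*z|$. So these measures form a system. By (11), their masses are at most $(1+\sigma)/\lambda^2$. The missing second moments are

$$S_j=W_j-\int zz^*d\mu_j'=\sigma W_j+(1-\sigma)E[l_j1_\Omega\,gg^*].$$

Since $\frac34I\preceq W_j\preceq(1+\rho)I$ and $e\le\sigma/4$, (11) gives $\frac\sigma2I\preceq S_j\preceq3\sigma I$.

Add the system of Lemma 4. The second moments are now exactly $W_j$, and by (12) the masses are at most one. Placing the remaining mass at the origin gives a matched system. ∎

## V. SHARPNESS OF THE THRESHOLD

The constant $4/\pi=(E|\xi|)^{-2}$ is familiar from the complex matrix cube theorem [15], where it arises from the same Gaussian moment. We now show that it is the true limit of condition B. Above it, the output of a linear estimator can be too large in $\ell_1$ norm under every noise law, so that further shrinkage always helps.

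*Theorem 2:* Let $\rho>4/\pi$ and $\eta_0>0$. There are a dimension $m=n$ and an invertible $H$ such that, with $C=I$ and $\mathcal U=\{x:\|x\|_1\le1\}$, the SNR is $\rho$ and the following hold:

1. The linear minimax estimator $G_0y$ is admissible among linear estimators, and $\lambda_{\max}(G_0H)<\eta_0$.
2. Some phase-equivariant estimator $\phi$ satisfies $\sup_{x\in\mathcal U}\{R(\phi,x)-\epsilon(G_0,x)\}<0$.

For this reference, $\hat G=G_0$ and $V=0$, so all four statements of Theorem 1 fail.

*Proof:* Choose an integer $d$ and a number $0<\gamma'<\gamma=\sqrt\pi/2$ such that

$$\rho/d<\eta_0,\qquad\gamma'\sqrt\rho>1+\rho/d .$$

*1) The model matrix.* If $u$ is uniform on the unit sphere of $\mathbb C^d$, then $E|u^*v|\ge\gamma\|v\|/\sqrt d$. This follows by writing a standard Gaussian vector as $g=\|g\|u$ and using $E\|g\|\le\sqrt d$. The law of large numbers holds uniformly over unit vectors $v$, by equicontinuity. Hence there is a finite list of unit vectors over which the average of $|u^*v|$ is at least $\gamma'\|v\|/\sqrt d$ for all $v$. Apply every signed permutation matrix to this list. We obtain unit vectors $u_1,\dots,u_m$ with

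$$\frac1m\sum_ku_ku_k^*=\frac Id,\qquad\frac1m\sum_k|u_k^*v|\ge\frac{\gamma'\|v\|}{\sqrt d}. \tag{13}$$

Let $F=[u_1\ \cdots\ u_m]$. Then $P=(d/m)F^*F$ is an orthogonal projection of rank $d$ with constant diagonal. Since $\|Fy\|^2=(m/d)\|Py\|^2$, (13) gives

$$\|Py\|_1\ge\gamma'\sqrt m\,\|Py\|. \tag{14}$$

For $0\le t<1$, set

$$Q=\rho\big((1-t)F^*F+tI\big),\qquad H=Q^{1/2},\qquad G_0=(mI+Q)^{-1}H .$$

The diagonal entries of $Q$ equal $\rho$, so by convexity the SNR on $\mathcal U$ is $\rho$. Also, $\lambda_{\max}(G_0H)\le\|Q\|/m\le\rho/d<\eta_0$.

The matrix $G_0$ is $G_p$ for the uniform prior on the coordinate vectors $e_k$. By (3), it is admissible among linear estimators. Every function of $Q$ is a linear combination of $P$ and $I$, so $\epsilon(G_0,e_k)$ does not depend on $k$. By convexity, this common value is the maximum of $\epsilon(G_0,\cdot)$ on $\mathcal U$. Thus (3) also shows that $G_0$ is the linear minimax estimator.

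*2) The size of the linear estimate.* At $t=0$,

$$G_0=\frac{\sqrt{\rho m/d}}{m(1+\rho/d)}\,P .$$

For every $x\in\mathcal U$, every noise law in $\mathcal W$, and every $t$, we have $E\|Py\|^2\ge d$ and $E\|y\|^2\le m+\rho$. At $t=0$, (14) therefore gives

$$\big(E\|G_0y\|_1^2\big)^{1/2}\ge\frac{\gamma'\sqrt\rho}{1+\rho/d}>1 .$$

Since $G_0$ is continuous in $t$, Minkowski's inequality shows that we can fix $t>0$ and $\beta>0$ such that

$$E\|G_0y\|_1^2\ge1+\beta\qquad\text{for all }x\in\mathcal U\text{ and all laws in }\mathcal W. \tag{15}$$

For this $t$, the matrix $H$ is invertible.

*3) The dominating estimator.* Write $v=G_0y$. Let $\operatorname{sgn}v$ have entries $v_k/|v_k|$, or zero where $v_k=0$. Define

$$\phi(y)=v-\tau(1+\|v\|_1)\operatorname{sgn}v,\qquad\tau=\frac{\beta}{2m(2+\beta)} .$$

For $x\in\mathcal U$ we have $\operatorname{Re}\{(\operatorname{sgn}v)^*(v-x)\}\ge\|v\|_1-1$. Hence

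$$\|\phi(y)-x\|^2-\|v-x\|^2\le-2\tau(\|v\|_1^2-1)+2\tau^2m(1+\|v\|_1^2).$$

By (15), the expectation of the right-hand side is at most

$$-2\tau\big(\beta-\tau m(2+\beta)\big)=-\tau\beta .$$

This bound holds for all $x\in\mathcal U$ and all laws in $\mathcal W$. ∎

## VI. EXAMPLES

Let $H$ have full column rank, and write $Q=H^*C^{-1}H$.

### A. Minimax MSE Estimation

Take the least-squares estimator as the reference. Its MSE is constant, so $\hat G$ in (2) is the linear minimax estimator. Theorem 1 shows that on every bounded phase-invariant set with $\rho\le3/8$, this estimator is minimax and admissible among all estimators for the guaranteed MSE.

The problems of Section V can also be formed when $\rho<4/\pi$. Their largest gain is at most $\rho/d$, so condition B holds once $d>\rho/\eta(\rho)$. In this family of $\ell_1$ problems, the transition is therefore located exactly. Below $4/\pi$, the linear minimax estimator is minimax among all estimators for all large $d$. Above $4/\pi$, for all large $d$, a suitable choice of the $u_k$ and $t$ makes it strictly dominated.

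### B. Tikhonov Estimation on an Ellipsoid

Let $\mathcal U=\{x:x^*Tx\le c^2\}$ with $T\succ0$, so that $\rho=c^2\lambda_{\max}(T^{-1}Q)$. For $M\succ0$, the Tikhonov estimator is $(Q+M)^{-1}H^*C^{-1}y$. By [4, Proposition 3], it is admissible among linear estimators if and only if

$$\operatorname{Tr}(TM^{-1})\le c^2. \tag{16}$$

Suppose that $\rho\le3/8$, or that $\rho<4/\pi$ and $\lambda_{\max}((Q+M)^{-1}Q)<\eta(\rho)$. Then (16) is also necessary and sufficient for admissibility among all estimators. Indeed, if (16) fails, a linear estimator already dominates. If it holds, then $\hat G$ is the Tikhonov matrix itself, and Theorem 1 applies. No commutation relation among $T$, $Q$, and $M$ is needed.

## VII. CONCLUSION

When only the mean and covariance of the noise are known, Eldar's program can settle admissibility and domination beyond the linear class. On every bounded phase-invariant set with total SNR at most $3/8$, its solution is admissible and gives the best uniform improvement among all estimators. For solutions with sufficiently small gain, the same holds up to the sharp threshold $4/\pi$.

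We have not determined the best SNR bound that works with no condition on the gain. Theorems 1 and 2 place it between $3/8$ and $4/\pi$, that is, between about $-4.3$ dB and $1.05$ dB. We have also made no attempt to optimize $\eta(\rho)$, and the value given by our proof is very small.

## APPENDIX A
## PROOF OF LEMMA 1

Let $h=H(x-x')$ and suppose that $t=\|C^{-1/2}h\|<1$. We claim that

$$R(\phi,x)^{1/2}\le\left(\frac{R(\phi,x')}{1-t}\right)^{1/2}+\|x-x'\|. \tag{17}$$

If $t=0$, this is Minkowski's inequality. Otherwise, fix a noise vector $w$ with law in $\mathcal W$. With probability $1-t$, let $w'=h+w$. With probability $t$, let $w'$ be Gaussian with mean $-(1-t)h/t$ and covariance $C-(1-t)hh^*/t^2$. This matrix is positive semidefinite because $hh^*\preceq t^2C$. Direct calculation gives $Ew'=0$ and $Ew'w'^*=C$. Hence

$$R(\phi,x')\ge(1-t)\,E\|\phi(Hx+w)-x'\|^2 .$$

Minkowski's inequality and a supremum over $w$ prove (17).

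Any two points are joined by finitely many steps with $t<1$, so finiteness propagates. Applying (17) in both directions gives continuity. ∎

## APPENDIX B
## PROOF OF LEMMA 4

We construct a system with masses at most $2^{15}\sigma$ whose unmatched second moments satisfy the hypothesis with $\sigma/2$ in place of $\sigma$. Repeating this step and summing the resulting systems proves the lemma, since the remainders tend to zero and the masses sum to at most $2^{16}\sigma$.

Put $N=2^{14}$ and $D_j=S_j-\frac\sigma2I$, so that $0\preceq D_j\preceq3\sigma I$. Let $v_{j1},\dots,v_{jn}$ be an orthonormal eigenbasis of $D_j^{1/2}AD_j^{1/2}$. With independent fair signs $s_k$, define

$$z_j=(N\sigma)^{-1/2}D_j^{1/2}\sum_ks_kv_{jk}.$$

Then $Ez_jz_j^*=D_j/(N\sigma)\preceq(3/N)I$. For every choice of signs,

$$z_j^*Az_j=\frac{\operatorname{Tr}(D_jA)}{N\sigma}\le\frac6N ,$$

because $\operatorname{Tr}A\le2$. The function $q(z)=\sum_lp_l|a_l^*z|$ is at most $(z^*Az)^{1/2}$, so $q<1/2$ at every value of every $z_j$.

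Let $\alpha_j$ be $N\sigma$ times the law of $z_j$, and set

$$\bar\alpha=\sum_jp_j\alpha_j,\qquad\nu=\frac{\bar\alpha}{1-q}\le2\bar\alpha,\qquad\mu_j=\alpha_j+|a_j^*z|\,\nu .$$

Then $\sum_jp_j\mu_j=\bar\alpha+q\nu=\nu$, so the $\mu_j$ form a system. Since $E|a_j^*z_l|^2\le6/N$,

$$\mu_j(\mathbb C^n)\le N\sigma+2N\sigma\sqrt{6/N}\le2^{15}\sigma .$$

The second moment of $\mu_j$ is $D_j+Z_j$, where $Z_j=\int|a_j^*z|\,zz^*d\nu\succeq0$. For a unit vector $v$, the fourth-moment bound for sums of independent signs gives

$$E|v^*z_l|^4\le3\big(E|v^*z_l|^2\big)^2\le27/N^2 .$$

By the Cauchy–Schwarz inequality,

$$v^*Z_jv\le2N\sigma\sqrt{\frac6N}\,\frac{\sqrt{27}}N=\frac{18\sqrt2}{128}\,\sigma<\frac\sigma4 .$$

The remainder $S_j-D_j-Z_j=\frac\sigma2I-Z_j$ therefore lies between $\frac\sigma4I$ and $\frac\sigma2I$. It satisfies the hypothesis with $\sigma/2$, as required. ∎

## REFERENCES

[1] C. R. Rao, "Estimation of parameters in a linear model," *Ann. Statist.*, vol. 4, pp. 1023–1037, 1976.

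[2] L. R. LaMotte, "Admissibility in linear estimation," *Ann. Statist.*, vol. 10, pp. 245–255, 1982.

[3] K. Hoffmann, "All admissible linear estimators of the regression parameter vector in the case of an arbitrary parameter subset," *J. Statist. Plann. Inference*, vol. 48, 1995.

[4] Y. C. Eldar, "Comparing between estimation approaches: Admissible and dominating linear estimators," *IEEE Trans. Signal Process.*, vol. 54, pp. 1689–1702, 2006.

[5] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, pp. 1416–1437, 1990.

[6] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, pp. 1603–1629, 2018.

[7] J. L. Hodges, Jr. and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, pp. 182–197, 1950.

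[8] R. Radner, "Minimax estimation for linear regressions," *Ann. Math. Statist.*, vol. 29, pp. 1244–1250, 1958.

[9] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inf. Theory*, vol. 58, pp. 3497–3508, 2012.

[10] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, pp. 22–42, 1951.

[11] J.-B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of Convex Analysis*. Berlin: Springer, 2001.

[12] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, pp. 182–201, 2018.

[13] H. O. Lancaster, "The structure of bivariate distributions," *Ann. Math. Statist.*, vol. 29, pp. 719–736, 1958.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford: Oxford Univ. Press, 2013.

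[15] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to μ-theory in control," *Math. Oper. Res.*, vol. 28, pp. 497–523, 2003.
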